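# Safety in Numbers: From (k, δ)-Anonymity to Differential Privacy with Crowds of Size Õ(√T)

Claude

*Autonomous unpublished manuscript*

**Abstract—** A database of moving objects is (k, δ)-anonymous if every object belongs to a group of k objects that stay within the positioning uncertainty δ of each other. This condition uses uncertainty to save distortion, but it does not bound what an adversary learns. We show that, for large enough k, differential privacy is available at nearly the same price on every database.

We consider trajectories on a finite grid with T common timestamps, allow a fixed fraction of them to be suppressed, and require k to be at least √T/ε times factors logarithmic in the instance parameters, for fixed ε. We give an (ε, β)-differentially private mechanism whose total translation beyond the radius δ is, with high probability, at most 2 + η times that of the best (k, δ)-anonymization into disjoint groups. If the input already splits into such groups, each published trajectory stays within δ of a distinct real one at all times. The proof rests on a general reduction from privately covering many clusters to privately centering one.

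This mechanism takes exponential time. A second one takes near-linear time and loses polylogarithmic factors in radius and distortion. We also show that group size Ω(√T/ε) is necessary when β is small, and that no radius below δ is attainable when k ≤ T/(3 log₂ T).

## I. INTRODUCTION

Recorded positions are imprecise, so a stored trajectory stands for a tube of radius δ around a polyline. Abul, Bonchi and Nanni [1] proposed to spend this imprecision on privacy. Their method, NWA, clusters the trajectories into groups of at least k and translates points until the members of each group are within δ of each other. Objects that already travel together need little or no translation.

The protection obtained is weak. Consider a convoy of k trucks that never spreads over more than δ metres. Its raw log is (k, δ)-anonymous, yet anyone who holds one exact reading of one truck may be able to pick out that truck's record. Trujillo-Rasua and Domingo-Ferrer [2] showed that (k, δ)-anonymity does not imply k-anonymity for any δ > 0. The conclusions of [1] raise a further difficulty: a position is both identifying and sensitive, so the usual division of attributes into these two kinds is unavailable.

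Differential privacy [3] needs no such division. It guarantees that whatever is inferred about a person would have been about as likely without that person's record. Its difficulty is utility, because a trajectory is a vector with 2T coordinates.

In this paper we ask whether the idea of [1] survives under this stronger requirement. How many objects must travel together before their trajectories can be published with differential privacy, without leaving their tubes? Up to logarithmic factors the answer is √T, however many groups there are and however their routes overlap. For groups of this size, the distortion of the best (k, δ)-anonymization also bounds the distortion needed for differential privacy, database by database.

## II. RELATED WORK AND OUR CONTRIBUTION

Fiore et al. [5] survey trajectory publishing, including differentially private methods such as noisy prefix trees [6]. Two known links between k-anonymity and differential privacy restrict the way groups are formed. Li, Qardaji and Su [7] combine sampling with a recoding that is itself data-independent or private, and Soria-Comas et al. [8] use a microaggregation that is insensitive to single records. Neither competes with the best grouping of the given data. Private synthetic data with transport guarantees are studied in [9], [10], [11], with rates governed by the ambient or the intrinsic dimension.

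The closest results concern private clustering. In Euclidean space of dimension d, a cluster of Õ(√d/ε) points can be located privately [12], even with nearly optimal radius [13], and this step can be iterated [14]. These methods use Euclidean random projections. For trajectories they bound the root mean square displacement, which permits a displacement of order δ√T at a single timestamp. In an arbitrary finite metric space one can apply the exponential mechanism [15] greedily to all possible centers [16], [17]. The required cluster size is then proportional to the logarithm of the number of centers, which here is linear in T. FriendlyCore [18] works in any metric space, but it retains only points that are close to a majority of the database.

Our contributions are as follows.

- **A reduction from many clusters to one** (Theorem 1). Take any notion of cluster that is closed under subsets. If s records that are promised to form a cluster can be centered privately, then any database can be privately covered so that no cluster of Õ(s/ε) records is left. The number of possible centers does not enter the bound.
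- **Differential privacy at the price of (k, δ)-anonymity** (Theorem 2). With groups of size Õ(√T), a fixed fraction of suppression and exponential time, we obtain the radius δ itself and a distortion factor 2 + η against disjoint anonymity sets. Overlapping sets cost a factor two in the radius. For δ = 0 the comparison is with ordinary k-anonymity by translation.
- **A near-linear time mechanism** (Theorem 3), with polylogarithmic losses in radius and distortion.
- **Lower bounds** on the group size and on the radius (Theorems 4 and 5).

To our knowledge, these are the first guarantees of this kind with groups of size sublinear in T. The main new idea is to draw at random the anonymity set itself, from a distribution over subsets of the data, and only then compute a center.

We borrow several tools. Charging a record only until it is covered is due to Gupta et al. [16], and a heavily weighted stopping symbol appears in [13]. Our centers adapt the private center points of [19]. The fast mechanism draws on coordinate cuts [20], [21] and exponential clocks [22]. Theorem 4 adapts the fingerprinting method [23], in its score form [24], to our model; Euclidean bounds of the same shape are in [25].

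## III. PROBLEM DEFINITION

A trajectory τ has positions τ[1], …, τ[T] in the plane and moves linearly between them. Input positions lie in the grid {0, …, L−1}², and δ is an integer with 0 ≤ δ ≤ 2L. Published positions may be off the grid. A database D is a set of records, each consisting of a distinct identifier and a trajectory. We write Dist for Euclidean distance and x₊ for max(x, 0).

Two trajectories are *co-localized* w.r.t. δ if their distance is at most δ at every timestamp. By convexity the same then holds between timestamps, so each is a *possible motion curve* of the other in the sense of [1], [26].

**Definition 1 (Excess distortion):** For trajectories τ and σ, let

TD_δ(τ, σ) = Σ_t (Dist(τ[t], σ[t]) − δ)₊.

A set of records is an *r-crowd* if TD_δ(τ, σ) ≤ r for every two of its members. □

Thus TD = TD₀ is the translation distortion of [1], and TD_δ(τ, σ) is the least translation that brings σ into the tube of τ. A 0-crowd with at least k records is a (k, δ)-anonymity set.

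**Definition 2 (Reference anonymization):** A *(k, δ)-anonymization* of D maps each record τ to a trajectory τ\*, so that every record lies in a set of at least k records whose images are pairwise co-localized w.r.t. δ. It is *clustered* if these sets can be chosen to partition D. A *reference* is either a clustered (k, δ)-anonymization or an arbitrary (k, δ/2)-anonymization. We put cost(τ) = TD(τ, τ\*), and let OPT be the infimum of Σ_τ cost(τ) over all references. □

**Definition 3 (Differential privacy [3], [4]):** A mechanism 𝓜, defined on databases with at most n records, is *(ε, β)-private* if

Pr[𝓜(D₁) ∈ E] ≤ e^ε Pr[𝓜(D₂) ∈ E] + β

for every event E and all D₁, D₂ that differ by adding or removing one record. □

**Problem 1 (Faithful private release):** Let |D| = n ≥ k. A multiset D′ of trajectories is *(δ′, α, γ)-faithful* if |D′| = n − ⌊γn⌋ and some injection π : D′ → D satisfies

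Σ_{σ∈D′} TD_δ′(π(σ), σ) ≤ α · OPT.

Find a private mechanism whose output is faithful with high probability on every such D. □

The size n is public. The ⌊γn⌋ unmatched records play the role of the trash in NWA. The mechanism receives the raw data, and must be private whether or not those data are anonymous.

Throughout, n, L ≥ 2, ε, η ∈ (0, 1] and β, γ ∈ (0, 1). We set

ζ = (βη/(nLT))^C, Λ = ln(1/ζ),

where C is a sufficiently large absolute constant. Every sum of failure probabilities below is at most ζ times a fixed polynomial in n, L, T, 1/η and Λ, and so is at most β. The notation Õ hides powers of Λ.

We use references only through the following property.

**Lemma 1:** Fix a reference and ρ ≥ 0. If U ⊆ D contains no 2ρ-crowd of h records, then at most hn/k records of U have cost at most ρ.

PROOF. For σ ∈ D, let N(σ) be the cluster of σ if the reference is a clustered (k, δ)-anonymization. Otherwise let it consist of the records whose images are co-localized with σ\* w.r.t. δ/2. In both cases the images of N(σ) are pairwise co-localized w.r.t. δ, and every record belongs to at least k of the n sets N(σ).

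For τ₁, τ₂ ∈ N(σ), the triangle inequality gives TD_δ(τ₁, τ₂) ≤ cost(τ₁) + cost(τ₂). Hence each N(σ) contains fewer than h records of U with cost at most ρ. Double counting proves the claim. □

## IV. TECHNIQUES FOR PRIVATE CLUSTERING

We recall the standard mechanisms, introduce crowd sampling, and then show how to turn a list of centers into a database.

### A. Standard Mechanisms

We use the following facts [4].

- *Laplace mechanism.* If each record contributes to at most one of several counts, adding independent Laplace noise of scale 1/ε₀ to them is (ε₀, 0)-private. Each noise term exceeds Λ/ε₀ in absolute value with probability ζ.
- *Exponential mechanism.* Suppose a score q on a finite set 𝒞 changes by at most one between neighboring inputs. Drawing c with probability proportional to exp(ε₀q(c)/2) is (ε₀, 0)-private. With probability at least 1 − p, its score is within (2/ε₀) ln(|𝒞|/p) of the maximum.
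- *Composition.* Privacy parameters add under adaptive composition. Moreover, for ε′ ≤ 1, an adaptive composition of N steps that are each (ε′/(3√(NΛ)), 0)-private is (ε′, ζ)-private.

The last two facts also hold when neighboring inputs differ by replacing a record.

### B. Crowd Sampling

This subsection uses no geometry. There are J levels, an integer s ≥ 1 and a finite set of centers. Each level has three ingredients, fixed independently of the data:

- a family of sets of records, called *crowds*, that is closed under taking subsets;
- a relation "center c *covers* record τ";
- a distribution Q(·|S) on centers for each crowd S with s ≤ |S| ≤ n.

We assume the following for every such S.

**(A1)** With probability at least 1 − ζ, a center drawn from Q(·|S) covers all of S.

**(A2)** If |S| > s and τ ∈ S, then Q(E|S) ≤ e·Q(E | S∖{τ}) + ζ for every set E of centers.

Nothing is required of Q on sets that are not crowds. Put λ = ε/(12Λ) and M = nˢ/ζ.

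**Algorithm 1** Crowd sampling

```
Input: D        Output: a transcript of centers and stop symbols ⊥
1: X ← D
2: for each level, in order, do
3:    repeat at most n times
4:       draw one of the following, with probability proportional
         to its weight:
            ⊥, with weight M
            a crowd S ⊆ X with |S| ≥ s, with weight λ^|S|
5:       if ⊥ was drawn then output ⊥ and go to the next level
6:       draw c from Q(·|S) and output c
7:       remove from X every record that c covers
```

The set S is never revealed. Line 7 removes all covered records, including those outside S.

**Theorem 1 (Many clusters reduce to one):** Under (A1) and (A2), Algorithm 1 is (ε/2, 5nJζ)-private. With probability at least 1 − 2nJζ, every center removes at least s records, and at the end of each level X contains no crowd of that level with

h = ⌈72 sΛ²/ε⌉

records.

PROOF. *Utility.* There are at most nJ rounds. Suppose X contains a crowd of h records. The weights λ^|S| of its subsets sum to (1+λ)ʰ, and subsets of size below s contribute at most nˢ ≤ M. So the total weight in line 4, including that of ⊥, is at least

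(1+λ)ʰ ≥ exp(λh/2) ≥ exp(3sΛ).

Since M ≤ exp((s+1)Λ), the symbol ⊥ has probability at most ζ. By (A1), a center fails to cover its set S with probability at most ζ. If neither failure ever occurs, each level ends with X empty or with no crowd of h records in X.

*Privacy of one round.* Compare D with D ∪ {x}. A prefix of the transcript determines the level and the remaining set X for D. The remaining set for D ∪ {x} is X ∪ {x} until x is covered, and X afterwards.

Consider a round that starts with x uncovered. Under D an outcome o has probability P(o) = W(o)/Z, where

W(⊥) = M, W(c) = Σ_S λ^|S| Q(c|S), Z = Σ_o W(o),

and S ranges over the crowds in X of size at least s. Define W′, Z′ and P′ in the same way from X ∪ {x}. The difference W′ − W comes from the crowds that contain x. Let G(⊥) = 0 and

G(c) = 1[c covers x] · Σ_{S∋x, |S|>s} λ^|S| min{ Q(c|S), e·Q(c | S∖{x}) }.

Then W + G ≤ W′. The sets S∖{x} in this sum are distinct crowds in X of size at least s. Therefore

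0 ≤ G(o) ≤ eλ · 1[o covers x] · W(o).  (1)

We next bound the mass of W′ − W − G. The crowds of size exactly s that contain x have total weight at most nˢ = ζM. A larger crowd loses at most a fraction ζ of its weight to the indicator, by (A1), and at most a fraction ζ to the minimum, by (A2). Hence

Σ_o (W′ − W − G)(o) ≤ ζM + 2ζ(Z′ − M) ≤ 2ζZ′.

Let P̃ be the distribution proportional to W + G. It follows that P′ ≥ (1 − 2ζ)P̃, so P′ and P̃ are at total variation distance at most 2ζ. If p denotes the probability under P that the outcome covers x, then (1) gives

exp(−eλp) P(o) ≤ P̃(o) ≤ (1 + eλ·1[o covers x]) P(o).  (2)

*Privacy of the transcript.* Let 𝐏 and 𝐏′ be the laws of the transcript under D and D ∪ {x}. Let 𝐑 be the law obtained by using P̃ while x is uncovered and P afterwards. Coupling the rounds shows that 𝐑 and 𝐏′ are at total variation distance at most 2nJζ.

Let p₁, p₂, … be the values of p in the rounds that start with x uncovered. At most one of these rounds covers x. Multiplying (2) over them, every transcript ω satisfies

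exp(−eλ Σ pᵢ) 𝐏(ω) ≤ 𝐑(ω) ≤ (1 + eλ) 𝐏(ω).

Under 𝐏, the process

1[x is uncovered after round i] · exp(p₁ + … + pᵢ)

is a nonnegative supermartingale starting at 1, because (1 − p)eᵖ ≤ 1. It therefore exceeds 1/ζ with probability at most ζ. Allowing for the last round, Σ pᵢ ≤ Λ + 1 except with probability ζ.

Since eλ(Λ + 1) ≤ ε/2, every event E satisfies

𝐏′(E) ≤ e^{ε/2} 𝐏(E) + 2nJζ,

𝐏(E) ≤ e^{ε/2} 𝐑(E) + ζ ≤ e^{ε/2} 𝐏′(E) + 5nJζ. □

For example, the crowds may be the sets of diameter at most r in an arbitrary metric space. The theorem then removes the majority requirement of [18], at a polylogarithmic cost in cluster size and an exponential cost in time.

### C. From Centers to a Database

Both of our mechanisms first compute a private list of ℓ *labels* (cᵢ, rᵢ), each a trajectory together with a bound. A record τ receives at most one label, and that label satisfies TD_δ′(τ, cᵢ) ≤ rᵢ. The label of τ depends only on τ and on the output of the first stage.

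The procedure RELEASE does the following, with Δ = ⌈2Λ/ε⌉.

1. Count the records mᵢ with label i, and draw Laplace noise ξᵢ of scale 2/ε.
2. Create (⌈mᵢ + ξᵢ⌉ − Δ)₊ copies of cᵢ.
3. Publish the n − ⌊γn⌋ copies with the smallest bounds, or all copies if there are fewer.

Given the output of the first stage, RELEASE is (ε/2, 0)-private.

**Lemma 2:** Suppose that 4Δℓ ≤ γn. Suppose also that, for every reference and every ρ ≥ 0, the number of records whose label has bound at most αρ is at least

|{τ : cost(τ) ≤ ρ}| − γn/2.

Then RELEASE is (δ′, α, γ)-faithful with probability at least 1 − ℓζ.

PROOF. With this probability all |ξᵢ| ≤ Δ, so label i produces between mᵢ − 2Δ and mᵢ copies. Match them to distinct records with that label. At most 2Δℓ ≤ γn/2 labeled records remain unmatched.

Fix a reference, sort its costs as ρ₁ ≤ … ≤ ρₙ, and put g = ⌊γn⌋. For j ≤ n − g, at least j + g − γn > j − 1 copies have bound at most αρ_{j+g}. So the j-th smallest bound exists and is at most αρ_{j+g}. Sum over j and take the infimum over references. □

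## V. THE CROWD ALGORITHM

We now apply crowd sampling to trajectories. The resulting mechanism, CROWD, has the following guarantee.

**Theorem 2 (Main theorem):** CROWD is (ε, β)-private. There is a threshold

k₀ = O( (Λ^{7/2}/(εγ)) · (√T/η + 1/(εγ)) )

such that, for every database of n records and every k with k₀ ≤ k ≤ n, its output is (δ, 2 + η, γ)-faithful with probability at least 1 − β.

### A. Private Centers

Adding noise to the mean of a crowd can move it out of the members' tubes. Instead we choose, at each timestamp, an exact convex combination of their positions with nearly equal weights. Set

a = 1 + η/5, κ = ⌈12 √T Λ^{3/2}⌉, s = ⌈18κ/η + 4Δ/γ⌉, m = s − 3κ.

Then m ≥ 15κ/η, and so s/m ≤ a.

**Lemma 3:** There are distributions Q(·|S), defined for all sets with s ≤ |S| ≤ n, that satisfy (A2) and have the following property. If S is an r-crowd, then with probability at least 1 − ζ the center c satisfies TD_δ(τ, c) ≤ ar for all τ ∈ S.

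PROOF. Let S₀ consist of the s records of S with the smallest identifiers. If |S| > s, deleting a record from S changes S₀ by at most one replacement.

Fix a timestamp t. For Y ⊆ S₀, let Z(Y) be the convex hull of the mean positions at time t of the m-element subsets of Y. This set grows with Y and is nonempty exactly when |Y| ≥ m. For a point p define

q(p) = min{ |R| : R ⊆ S₀ and p ∉ Z(S₀∖R) }.

*The score has sensitivity one.* Suppose y is replaced by y′, and R attains the minimum before the replacement. Deleting (R∖{y}) ∪ {y′} from the new set leaves a subset of S₀∖R. So q increases by at most one, and by symmetry it decreases by at most one.

*Some point has a high score.* Consider the convex sets Z(S₀∖R) with |R| ≤ κ. Any three of them contain Z(S₀∖(R₁ ∪ R₂ ∪ R₃)), which is nonempty. By Helly's theorem they all have a common point. Every point of their intersection I has q ≥ κ + 1.

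*Few candidates suffice.* Let V be the set of points with both coordinates in {0, 1/m, 2/m, …, L−1}, and call a line through two points of V a V-line. Let 𝒞 consist of V and all crossing points of two distinct V-lines. This set is independent of the data, and |𝒞| ≤ (2nL)⁸.

Let p be an extreme point of I that is not in V. Each set Z(S₀∖R) with |R| ≤ κ is a possibly degenerate polygon with vertices in V. Near p it therefore coincides with the plane, with a V-line through p, or with a half-plane bounded by such a line. If fewer than two distinct lines occurred, I would contain a segment with midpoint p. Hence p ∈ 𝒞, and in all cases 𝒞 meets I.

*The mechanism.* Choose each c[t] from 𝒞 independently by the exponential mechanism with ε₀ = 1/(3√(TΛ)). Composition gives (A2). Since

(2/ε₀) ln(|𝒞|T/ζ) ≤ 4Λ/ε₀ ≤ κ,

with probability at least 1 − ζ we have q(c[t]) ≥ 1 for every t. Then c[t] ∈ Z(S₀), so c[t] is a convex combination of the points σ[t], σ ∈ S₀, with all weights at most 1/m.

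For τ ∈ S, the function p ↦ (Dist(τ[t], p) − δ)₊ is convex and nonnegative. Applying Jensen's inequality at each t and summing,

TD_δ(τ, c) ≤ (1/m) Σ_{σ∈S₀} TD_δ(τ, σ) ≤ (s/m) r ≤ ar. □

### B. Clustering and Translation

We use the levels r₀ = 0 and rⱼ = a^{j−1}/(2δ + 1) for j ≥ 1, ending with the first value that is at least 2LT. Their number is J = O(log(LT)/η).

**Algorithm 2** CROWD

```
Input: D, δ, ε, β, γ, η        Output: D′
1: run Algorithm 1 with the distributions Q of Lemma 3, where at level j
      the crowds are the r_j-crowds, and
      c covers τ if TD_δ(τ, c) ≤ a·r_j
2: for each center c output at level j, create the label (c, a·r_j)
3: give each covered record the label of the center that removed it
4: return RELEASE
```

PROOF OF THEOREM 2. Subsets of r-crowds are r-crowds, and Lemma 3 supplies (A1) and (A2). Privacy follows by composing Theorem 1 with RELEASE.

Let k₀ = 2h/γ, with h as in Theorem 1; this has the stated order. Assume that the utility event of Theorem 1 holds. There are then ℓ ≤ n/s labels, so 4Δℓ ≤ γn.

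Squared distances between grid points are integers, and so is δ. Hence the excess distortion between two input trajectories is either 0 or at least √(δ² + 1) − δ ≥ r₁. It is also at most 2LT.

Given ρ ≥ 0, choose j = 0 if 2ρ < r₁. Otherwise choose the first level with rⱼ ≥ 2ρ, or the last level if there is none. In each case rⱼ ≤ 2aρ, and every 2ρ-crowd is an rⱼ-crowd.

The records left after level j therefore contain no 2ρ-crowd of h records. By Lemma 1, for any reference, at most hn/k ≤ γn/2 of them have cost at most ρ. Every record removed by then has a label with bound at most

arⱼ ≤ 2a²ρ ≤ (2 + η)ρ.

Lemma 2 now gives faithfulness. The total failure probability is at most 2nJζ + nζ ≤ β. □

Enumerating subsets implements CROWD in 2^{O(n)}·poly(L, T, 1/η) arithmetic operations. The mechanism does not need to know k or any reference.

### C. Spatio-temporal Range Queries

Abul et al. measure utility by counting the objects that are *possibly* or *definitely* inside a region. On anonymous data our release respects all such counts at once. For a set Φ of curves, let Pos(Φ) count the records with some possible motion curve in Φ. Let Def(Φ) count those whose possible motion curves all lie in Φ.

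**Corollary 1:** Suppose D can be partitioned into (k, δ)-anonymity sets with k ≥ k₀. With probability at least 1 − β, each trajectory published by CROWD is a possible motion curve of a distinct record. In that case, simultaneously for all Φ,

Def(Φ) − γn ≤ |{σ ∈ D′ : σ ∈ Φ}| ≤ Pos(Φ).

PROOF. Here OPT = 0, so each σ is co-localized with π(σ). If σ ∈ Φ, then Pos counts π(σ). If Def counts π(σ), then σ ∈ Φ. At most γn records are unmatched. □

Frequent sampling need not increase the required group size. Suppose in addition that objects move at most v per step. Run CROWD on every b-th timestamp, including the first and last, and interpolate. A trajectory is within bv/2 of its own interpolation, so the release stays within δ + bv/2 of the matched records. For v ≤ δ and b = ⌊δ/v⌋, the radius is at most 3δ/2, and √T is replaced by O(√(1 + vT/δ)).

## VI. A NEAR-LINEAR TIME ALGORITHM

We now replace crowd sampling by random trees. In this section η = 1.

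**Theorem 3:** There are an (ε, β)-private mechanism and a threshold k₁ = Õ((√T + 1/γ)/(εγ)) with the following property. For every database of n records and every k with k₁ ≤ k ≤ n, with probability at least 1 − β the mechanism uses Õ(nT) arithmetic operations and random draws, and its output is (δ′, α, γ)-faithful with

δ′ = O(δ log n log(LT)), α = O(log n).

### A. The Trees

View trajectories as integer vectors with d = 2T coordinates. Given a center μ, a *branch* b = (i, ±) has offset u_b(τ) = ±(τᵢ − μᵢ). For R ≥ 0 put

F_R(τ, μ) = Σ_b (u_b(τ) − R)₊ = Σᵢ (|τᵢ − μᵢ| − R)₊.

Note that TD_{2R}(τ, μ) ≤ F_R(τ, μ). The parameters are

- H = ⌈3 ln n⌉, B = ⌈Λ⌉ and K = ⌈16H log₂(dL)⌉;
- ε₀ = ε/(6√(BH(d+1)Λ));
- s = ⌈24Λ/ε₀ + 4ΔBH(3 + log₂(dL))/γ⌉, h = 4s and k₁ = 2h/γ.

Build B independent trees, each with all of D at its root. A node of depth less than H that holds a set X, possibly empty, is processed as follows.

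1. Add Laplace noise of scale 1/ε₀ to |X|. If the result is below 3s/2, stop. Otherwise the node is *active*.
2. Choose each μᵢ ∈ {0, …, L−1} by the exponential mechanism with parameter ε₀ and score −max(|{τ ∈ X : τᵢ < μᵢ}|, |{τ ∈ X : τᵢ > μᵢ}|).
3. Draw j uniformly from {1, …, K} and put R = jδ. For each branch b, create a child and draw an independent standard exponential variable E_b.
4. Send each τ ∈ X with F_R(τ, μ) > 0 to the child that minimizes E_b/(u_b(τ) − R)₊. The other records go no further.

The labels are the pairs (μ, r), where μ is the center of an active node and r ∈ {0, 1, 2, 4, …, 2^⌈log₂(dL)⌉}. Among the centers on its B paths, a record τ takes one that minimizes F_{Kδ}(τ, μ), with the least r that is at least this value. We then call RELEASE, with δ′ = 2Kδ.

### B. Analysis

A record that is far from the center of its node tends to keep its neighbors.

**Lemma 4:** Suppose τ and σ are in an active node with center μ, that TD_δ(τ, σ) ≤ r, and that F_{Kδ}(τ, μ) > 32Hr. Over the choices in step 3, they fail to enter the same child with probability at most 1/(8H).

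PROOF. Fix R. Write F_R = F_R(τ, μ), w_b = (u_b(τ) − R)₊ and w′_b = (u_b(σ) − R)₊. Both records choose b if

E_b / min(w_b, w′_b) < E_{b′} / max(w_{b′}, w′_{b′}) for all b′ ≠ b.

This event has probability at least min(w_b, w′_b) / Σ_{b′} max(w_{b′}, w′_{b′}). Summing over b, the records are separated with probability at most Σ_b |w_b − w′_b| / F_R.

Move each σᵢ to the nearest value within δ of τᵢ. The total movement is at most 2r, so the vector w′ changes by at most 2r in ℓ₁ norm. Afterwards, by convexity, the two weights of branch b differ by at most (u_b(τ) + δ − R)₊ − w_b. Hence

Σ_b |w_b − w′_b| ≤ 2r + F_{R−δ} − F_R.

Now F_R ≥ F_{Kδ} > 32Hr, and min(1, x) ≤ log₂(1 + x) for x ≥ 0. The separation probability is thus at most

1/(16H) + log₂(F_{R−δ}/F_R).

Averaging over j makes the logarithms telescope. We have F₀ ≤ dL, and F_{Kδ} is a positive integer. So their average is at most log₂(dL)/K ≤ 1/(16H). □

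PROOF OF THEOREM 3. *Privacy.* Regard all noisy sizes, centers and random draws of step 3 as output. Given earlier outputs, the path of a record depends on that record alone. An added record therefore affects at most BH(d+1) noisy steps, each (ε₀, 0)-private, and all other steps have identical conditional distributions. By composition the trees are (ε/2, ζ)-private. RELEASE adds ε/2.

*Shape of the trees.* Call step 1 accurate if its noise is at most s/2 in absolute value. Call a coordinate in step 2 accurate if its score is within 4Λ/ε₀ ≤ s/6 of the maximum. Each is inaccurate with probability at most ζ. Until the first inaccuracy, each active node holds at least s records, so there are at most BHn/s active nodes. A union bound shows that all steps are accurate except with probability 4BHdnζ.

In that case every node of depth below H with at least 2s records is active. A true median has score at least −|X|/2, and each child lies strictly on one side of some μᵢ. So a child holds at most two thirds of the records of its parent. Since (2/3)ᴴn < 1, no record reaches depth H.

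There are at most (BHn/s)(3 + log₂(dL)) labels, so 4Δℓ ≤ γn. The score in step 2 is constant between consecutive data values, so that step can be done by sorting. The total work is Õ(nT).

*Every record meets a good center.* Let r(τ) be the least r such that at least h records σ satisfy TD_δ(τ, σ) ≤ r, and fix a set N of h such records. Call μ *good* for τ if F_{Kδ}(τ, μ) ≤ 32H·r(τ).

In one tree, let Y count the members of N that are separated from τ at an active node whose center is not good. Lemma 4, summed over the H depths, gives E[Y] ≤ h/8. Thus Pr[Y > h/2] ≤ 1/4. The trees are independent, so except with probability 4^{−B} ≤ ζ some tree has Y ≤ h/2.

Suppose all steps are accurate and τ meets no good center in that tree. Then each node on its path holds at least h/2 = 2s records and is active, and τ moves on to a child because F_R > 0. So τ reaches depth H, a contradiction. By a union bound, every τ receives a label with bound at most 64H·r(τ).

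*Distortion.* For ρ ≥ 0, the set U = {τ : r(τ) > 2ρ} contains no 2ρ-crowd of h records. By Lemma 1, at most γn/2 of its records have cost at most ρ. Every record outside U has a label with bound at most 128Hρ. Lemma 2 applies with α = 128H. □

## VII. LOWER BOUNDS

Both bounds hold already when n = k and the database is a single anonymity set.

### A. The Size of the Crowd

**Theorem 4:** Let δ ≥ 1, f ≥ 1, A = ⌈2000f⌉, L > Aδ and β ≤ ε/√T. Suppose an (ε, β)-private mechanism has the following property on every (k, δ)-anonymity set D of k records. With probability at least 0.999, its output is nonempty and the average of min_{τ∈D} TD(τ, σ) over the published σ is at most fδT. Then k ≥ √T/(22Aε).

PROOF. Draw z₁, …, z_T independently from the density φ(z) = (2/A) sin²(πz/A) on [0, A]. It vanishes at both ends and satisfies ∫ φ′²/φ = 4π²/A². Let

p_t = sin²(π(z_t − ⌊z_t⌋)/2).

Given z, draw independent Bernoulli variables X_{it} with mean p_t. Place record i at (δ(⌊z_t⌋ + X_{it}), 0) at time t. These k records form an anonymity set.

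For non-integer z_t, the derivative in z_t of the log-probability of that position is

ψ_{it} = π(X_{it} − p_t)/√(p_t(1 − p_t)).

Given z, these variables are independent with mean 0 and variance π².

Let c_t be the mean first coordinate of the output at time t, divided by δ and clipped to [0, A]. Put c_t = 0 if the output is empty. On success, Σ_t |c_t − z_t| ≤ (f + 1)T. Therefore

E Σ_t (c_t − z_t)² ≤ A(2fT + AT/1000) ≤ A²T/500.

The function g_t(z) = E[c_t | z] is continuous and piecewise smooth in z_t. Put Yᵢ = Σ_t c_t ψ_{it}. Integration by parts and the Cauchy–Schwarz inequality give

Σᵢ E Yᵢ = Σ_t E[∂g_t/∂z_t] = T − Σ_t E[(c_t − z_t) φ′(z_t)/φ(z_t)] ≥ T − 2πT/√500 ≥ T/2.

Define Y′ᵢ like Yᵢ, but with c computed from a run without record i. Given z, that run is independent of the ψ_{it}. Hence E Y′ᵢ = 0 and E Y′ᵢ² ≤ π²A²T. The positive and negative parts of Y′ᵢ thus have the same expectation, which is at most πA√T/2.

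Both |Yᵢ| and |Y′ᵢ| are at most A Σ_t |ψ_{it}|, whose expectation is at most πAT. Condition on z and D, apply privacy separately to the positive and negative parts, and average. This yields

E Yᵢ ≤ (e^ε − e^{−ε}) πA√T/2 + 2βπAT ≤ 11Aε√T.

Summing over i gives T/2 ≤ 11kAε√T. □

These instances have OPT = 0. So faithfulness with radius fδ requires k = Ω(√T/(fε)), whatever the factor α. For anonymization with δ = 0, take the same instances with unit steps. They have OPT ≤ kT, so a factor α ≥ 1 requires k = Ω((1 − γ)√T/(αε)). For fixed γ and η, and T ≥ 1/ε², the threshold in Theorem 2 is therefore optimal up to powers of Λ.

### B. The Radius of the Tube

By Jung's theorem, an anonymity set fits in a tube of radius δ/√3. One might hope to publish the axis of this narrower tube. Privacy rules this out until k is nearly linear in T.

**Theorem 5:** Let δ ≥ 1, L > 2δ, T ≥ 2 and k ≤ T/(3 log₂ T). Consider any (ε, β)-private mechanism that publishes at most k trajectories. There is a (k, δ)-anonymity set of k records on which the expected fraction of records that have a published trajectory at distance less than δ at all times is at most 6/T² + β.

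PROOF. Give the records disjoint blocks of w = ⌊T/k⌋ timestamps. Outside its block, a record is at (δ, 0). At each time in its block, it is at (0, 0) or (2δ, 0) according to an independent fair coin. At any time at most one record is away from (δ, 0), so the records are pairwise co-localized.

The open disks of radius δ around (0, 0) and (2δ, 0) are disjoint. A fixed trajectory is therefore at distance less than δ from record i for at most one outcome of that record's w coins. The output on the database without record i is independent of these coins, so it contains such a trajectory with probability at most k2^{−w} ≤ 2/T².

By privacy, the probability with record i present is at most 2e^ε/T² + β ≤ 6/T² + β. Average over i, and fix an outcome of the coins whose expected fraction is no larger than the average. □

Fix ε, γ and η, take n = k, and let L and 1/β be polynomial in T with β → 0. Theorems 2 and 5 then determine the best radius exactly for all k between Õ(√T) and T/(3 log₂ T). It is δ.

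## VIII. CONCLUSIONS

We have shown that co-localization can support differential privacy. Once groups have about √T members and a fixed fraction of records may be suppressed, a private release needs no more translation beyond δ than 2 + η times that of the best clustered (k, δ)-anonymization. Neither the order of the group size nor, for groups well below size T, the radius can be improved. The guarantee needs no choice of quasi-identifiers. It does not provide diversity: it hides each person's participation, while the common route of a large group is published.

Our results are theoretical, and the constants and logarithmic factors have not been optimized. The main open problem is to attain radius O(δ) with groups of size Õ(√T) in polynomial time. We also do not know whether the factor 2 in the distortion, or the factor 2 in the radius for overlapping anonymity sets, is necessary. Finally, Theorem 1 applies to time-tolerant notions of co-localization as well, where the remaining task is to center a single crowd privately.
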